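\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Open question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ca}{\mathcal A}
\newcommand{\cd}{\mathcal D}
\newcommand{\cf}{\mathcal F}
\newcommand{\cg}{\mathcal G}
\newcommand{\ch}{\mathcal H}
\newcommand{\ck}{\mathcal K}
\newcommand{\ct}{\mathcal T}
\newcommand{\cx}{\mathcal X}
\newcommand{\cy}{\mathcal Y}
\newcommand{\hd}{\hat{\mathcal D}}
\newcommand{\one}{\mathbb I}
\newcommand{\E}{\mathbb E}
\newcommand{\erm}{\mathrm{ERM}}
\newcommand{\prop}{\mathrm{prop}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\good}{\mathrm{good}}
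\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\gap}{gap}

\title{Multiclass Sample Complexity and the Choice of an ERM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of examples that suffice for all Empirical Risk Minimizers (ERM learners) of a multiclass hypothesis class. In the agnostic case the known bounds differ by the ratio of the graph dimension to the Natarajan dimension, which can be arbitrarily large. We close this gap for every class of graph dimension at least two. Up to absolute constants, the answer is the sample complexity of the \emph{best} proper learner plus the \emph{realizable} sample complexity of the worst ERM learner. For the second term we give a combinatorial formula with a sharp leading constant. It follows that with $k$ labels, the largest ratio between the agnostic sample complexities of two ERM learners is $\Theta(1+\epsilon\ln k)$. We also determine the largest ratios for symmetric classes, which answers an open question of Daniely, Sabato, Ben-David and Shalev-Shwartz.
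\end{abstract}

\section{Introduction}

A multiclass learner uses labeled examples to construct a rule that assigns one of $k$ labels to each instance. The simplest way to do so is to fix a hypothesis class $\ch$ and return a member of $\ch$ with the fewest training mistakes. This is the ERM principle. It does not say how to break ties, so it describes a family of learners, and its sample complexity is that of the worst among them.

\citet{DSBS} discovered that with many labels, tie-breaking can decide whether learning succeeds. They bounded the sample complexity of the principle in terms of the Natarajan dimension $d_N$ and the graph dimension $d_G$. For accuracy $\epsilon$ and fixed confidence, it lies between $d_G/\epsilon$ and $d_G\ln(1/\epsilon)/\epsilon$ in the realizable case, and between $d_N/\epsilon^2$ and $d_G/\epsilon^2$ in the agnostic case. Later research has largely settled the sample complexity of the optimal learner, which may have to predict from outside $\ch$. That research does not determine where a given class lies in these two intervals.

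In this work we determine it. Our main result is that, with absolute constants,
\[
m^a_{\erm}(\epsilon,\delta)=\Theta\big(m^a_{\prop}(\epsilon,\delta)+m^r_{\erm}(\epsilon,\delta)\big).
\]
Here $m^a_\erm$ and $m^r_\erm$ are the agnostic and realizable sample complexities of the worst ERM learner, and $m^a_\prop$ is the agnostic sample complexity of the best learner with outputs in $\ch$. Thus, up to a constant factor, the only cost of choosing a poor ERM learner is the one already paid without noise. We also give explicit formulas for both $m^a_\erm$ and $m^r_\erm$. The latter is accurate to a factor $1+o(1)$ whenever $\epsilon\to0$ and $m^r_\erm$ is of larger order than $d_G/\epsilon$.

\subsection*{Paper Overview}

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:known} reviews earlier bounds. In Section~\ref{sec:real} we define the \emph{hereditary growth function}, which counts only families of error patterns that are closed under taking subsets. We show that its logarithm is the leading term of $\epsilon\, m^r_\erm$.

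Section~\ref{sec:agn} proves the main result. We perturb a finite population by random weights. If some proper learner succeeds, then the perturbation cannot greatly improve the best hypothesis. A comparison inequality, whose additive loss is the logarithm of the hereditary growth function, turns this into a guarantee for all ERM learners.

Section~\ref{sec:sym} deals with classes that are invariant under permutations of the labels. \citet{DSBS} asked whether two ERM learners for such a class can differ by a factor $\Omega(\ln d_N)$. They can. The largest factor is $\Theta(\ln(d_N/\epsilon))$ in the realizable case and $\Theta(1+\epsilon\ln d_N)$ in the agnostic case.

\section{Setting and Notation}\label{sec:notation}

Let $\cx$ and $\cy$ be countable, let $k=|\cy|$, and let $\ch\subseteq\cy^\cx$. For a distribution $\cd$ on $\cx\times\cy$ put $\Err_\cd(h)=\Pr_\cd(h(x)\neq y)$. The \emph{excess error} of $h$ is $\Err_\cd(h)-\inf_{f\in\ch}\Err_\cd(f)$, and $\cd$ is \emph{realizable} if some $f\in\ch$ has error zero. A learner maps finite samples to functions in $\cy^\cx$. It is \emph{proper} if its outputs lie in $\ch$, and it is an \emph{ERM learner} if, in addition, they minimize the number of training mistakes over $\ch$.

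For a learner $\ca$, let $m^a_\ca(\epsilon,\delta)$ be the least $m_0$ with the following property: for all $m\ge m_0$ and all $\cd$, the output of $\ca$ on $m$ independent examples has excess error above $\epsilon$ with probability at most $\delta$. Restricting to realizable $\cd$ defines $m^r_\ca(\epsilon,\delta)$. The suprema of these quantities over ERM learners are $m^a_\erm$ and $m^r_\erm$. The infimum of $m^a_\ca$ over proper learners is $m^a_\prop$.

A set $S\subseteq\cx$ is \emph{G-shattered} if, for some $f:S\to\cy$, every subset of $S$ equals $\{x\in S:h(x)\ne f(x)\}$ for some $h\in\ch$. Such an $f$ is the restriction of a member of $\ch$. The set is \emph{N-shattered} if two distinct labels can be attached to each of its points so that $\ch$ realizes all $2^{|S|}$ selections. The largest sizes of such sets are $d_G$ and $d_N$. Throughout, we write $d=d_G$ and assume
\[
2\le d<\infty .
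\]
If $d=\infty$, both ERM sample complexities are infinite, by the argument for (\ref{eq:easy}) below. The class is \emph{symmetric} if $\phi\circ h\in\ch$ for every $h\in\ch$ and every permutation $\phi$ of $\cy$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. For a vector $w$ and a set of coordinates $A$ we write $w(A)=\sum_{i\in A}w_i$. We use standard concentration inequalities \citep[see][]{BLM}. In particular, the Efron--Stein inequality bounds the variance of a function of independent variables by the sum of its expected variances in each variable separately. If the function is $1$-Lipschitz in each variable, this is at most the sum of the variances of the variables.

\section{Known Sample Complexity Bounds for ERM Learners}\label{sec:known}

We start from the following bounds, whose lower estimates for arbitrary learners come from the binary case \citep[Chapter 5]{AB}.

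\begin{theorem}[\citealp{DSBS}]\label{thm:known}
For $\epsilon,\delta<1/100$ and every learner $\ca$,
\begin{align*}
m^r_\ca&\ge c\,\frac{d_N+\ln(1/\delta)}{\epsilon},&
m^r_\erm&\le C\,\frac{d\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon},\\
m^a_\ca&\ge c\,\frac{d_N+\ln(1/\delta)}{\epsilon^2},&
m^a_\erm&\le C\,\frac{d+\ln(1/\delta)}{\epsilon^2}.
\end{align*}
If $\ch$ is symmetric, then also
\[
m^r_\erm\le C\,\frac{d_N\ln(d_N/\epsilon)+\ln(1/\delta)}{\epsilon},\qquad
m^a_\erm\le C\,\frac{d_N\ln d_N+\ln(1/\delta)}{\epsilon^2}.
\]
\end{theorem}

The same paper constructs an ERM learner that needs $\Omega((d+\ln(1/\delta))/\epsilon)$ realizable examples. For finite $k$, \citet{BCHL} and \citet{HL} respectively give
\begin{equation}\label{eq:count}
d\le 4.67\,d_N\log_2k,\qquad \big|\ch|_S\big|\le (enk^2/d_N)^{d_N}\quad\text{for } n\ge\max\{|S|,d_N\},
\end{equation}
where $\ch|_S$ is the set of restrictions to $S$. So the agnostic sample complexities of two ERM learners are within a factor $O(\ln k)$.

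The factor $\ln(1/\epsilon)$ in the realizable bound is needed for some classes \citep{AO,AHV}. For binary classes, \citet{KPW} obtained the upper bound $(1+o(1))(d/\epsilon)\ln(1/\epsilon)$, which depends on the class only through $d$. \citet{Han} gave upper and lower bounds in terms of $d$ and the star number, which do not match in general. The closest work to Section~\ref{sec:real} is that of \citet{ZH}. They bound the error of every binary ERM learner by a fixed point of a local entropy. Their corresponding lower bound needs label noise and a regularity assumption, and neither bound has a sharp constant. For the agnostic multiclass case we know of no earlier tight bound that applies to every class. \citet{Li} leaves the gap open even for classes defined by group actions.

Unrestricted learners behave differently. Their sample complexity is governed by the DS dimension $d_{DS}$ \citep{DS,BCDMY}. At fixed confidence it is $\Theta(d_{DS}/\epsilon)$ in the realizable case, and $d_{DS}/\epsilon+d_N/\epsilon^2$ up to logarithms in the agnostic case \citep{Cohen,Pab}. Proper learners cannot attain these rates in general, since some learnable classes have no successful proper learner \citep{DS}.

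\section{Realizable Sample Complexity with ERM Learners}\label{sec:real}

A G-shattered set is useful for a lower bound because, whichever of its points are sampled, some hypothesis errs exactly on the others. We keep this property and give up the requirement that all subsets appear. A \emph{complex} is a nonempty family of subsets of a finite set that is closed under taking subsets. Its members are \emph{faces}, and their elements are \emph{vertices}.

\begin{definition}[Hereditary growth function]
A complex $\ck$ on $S\subseteq\cx$ is an \emph{error complex} around $f\in\ch$ if every face equals $\{x\in S:h(x)\ne f(x)\}$ for some $h\in\ch$. Let $\Delta(n)$ be the largest number of faces of an error complex with $|S|\le n$. Put
\[
\Lambda(n)=\ln\Delta(n),\qquad \Lambda_\epsilon=\Lambda(\lceil d/\epsilon\rceil).
\]
\end{definition}

One may use sequences of points in place of sets without changing $\Delta$. Indeed, a repeated point cannot form a singleton face, so it lies in no face.

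\begin{theorem}\label{thm:real}
Let $\epsilon,\delta\le1/4$ and $B=\Lambda_\epsilon+\ln(1/\delta)$. Then
\begin{equation}\label{eq:sharp}
\big|\,\epsilon\, m^r_\erm(\epsilon,\delta)-B\,\big|\le C\Big(d\ln\big(2+B/d\big)+\sqrt\epsilon\,B\Big).
\end{equation}
Moreover, there is one ERM learner $\ca_\bad$ such that for all these $\epsilon$ and $\delta$,
\begin{equation}\label{eq:order}
cB/\epsilon\le m^r_{\ca_\bad}(\epsilon,\delta)\le m^r_\erm(\epsilon,\delta)\le CB/\epsilon .
\end{equation}
\end{theorem}

In particular, $m^r_\erm=(1+o(1))B/\epsilon$ as $\epsilon\to0$ and $B/d\to\infty$, uniformly over all classes. The proof uses three lemmas. The first says that $\Lambda$ varies slowly.

\begin{lemma}\label{lem:slow}
For $n\ge d$ and $n'\ge1$,
\[
d\ln2\le\Lambda(n)\le d\ln(en/d),\qquad \Lambda(n')\le\Lambda(n)+d\ln\big(e\max\{1,n'/n\}\big).
\]
\end{lemma}

\begin{proof}
The subsets of a G-shattered set form an error complex. Conversely, each face of an error complex is G-shattered, so it has at most $d$ elements. This proves the first claim. For the second, $\Lambda$ is nondecreasing, so consider an error complex on $S$ with $n<|S|\le n'$. A random $n$-subset of $S$ contains a given face of size $j$ with probability $\binom nj/\binom{|S|}j\ge(n/(en'))^j\ge(n/(en'))^d$. The faces it contains form an error complex, so there are at most $\Delta(n)$ of them. Take expectations.
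\end{proof}

The second lemma extracts a complex from an arbitrary family. It is a weighted form of the union and intersection recursion used for the lemmas of \citet{Sauer} and \citet{Pajor}. Its point is that one set $J$ serves for all the faces.

\begin{lemma}[The Trace Lemma]\label{lem:trace}
Let $\cf$ be a nonempty family of subsets of $[n]$, let $0<\lambda<1$, and put $\mu=\lambda/(1-\lambda)$. There are $J\subseteq[n]$ and a complex $\ck\subseteq\{F\cap J:F\in\cf\}$ with
\[
\sum_{F\in\cf}\lambda^{|F|}\le\sum_{A\in\ck}\mu^{|A|}.
\]
\end{lemma}

\begin{proof}
We process the elements in order, and either keep or discard each one. We maintain a family, initially $\cf$, that consists of traces of $\cf$ on the undiscarded elements and is closed under removing kept elements. A kept element has weight $\mu$ and an unprocessed element has weight $\lambda$. The weight of a set is the product over its elements, and the weight of a family is the sum over its sets.

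At element $i$, let $\cf_0$ consist of the current sets that avoid $i$, and let $\cf_1$ consist of the other sets with $i$ removed. If we discard $i$, the new family is $\cf_0\cup\cf_1$. If we keep $i$, it is $\cf_0\cup\{F\cup\{i\}:F\in\cf_0\cap\cf_1\}$. Both choices preserve the two maintained properties.

Let $a_0,a_1,a_2$ be the weights of $\cf_0$, $\cf_0\cap\cf_1$ and $\cf_1\setminus\cf_0$. The two choices give weights $a_0+a_2$ and $a_0+\mu a_1$, while the current weight is
\[
a_0+\lambda(a_1+a_2)=\lambda(a_0+a_2)+(1-\lambda)(a_0+\mu a_1).
\]
So some choice does not decrease the weight. Make such a choice at every step, and let $J$ be the set of kept elements.
\end{proof}

The third lemma finds a heavy face under random weights. The idea of relating the size of a family to its maximal random weight appears in \citet{BS}.

\begin{lemma}\label{lem:exp}
Let $\ck$ be a complex whose faces have size at most $d$. Let $\gamma_x$ be independent exponential variables of mean one, and let $M=\max_{A\in\ck}\gamma(A)$. Then $\E M\ge\ln|\ck|$. If $|\ck|\ge2$, then for all $t\ge0$,
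\[
\Pr\big(M>\ln|\ck|-2\sqrt d+t\big)\ge e^{-t}/2 .
\]
\end{lemma}

\begin{proof}
For a vertex $x$, let $\ck_0$ be the faces that avoid $x$, and let $\ck_1\subseteq\ck_0$ be the other faces with $x$ removed. Their maxima satisfy $M_0\ge M_1$, and $M=\max\{M_0,\gamma_x+M_1\}$. Induction on the number of vertices and Jensen's inequality give
\[
\E M\ge\E\max\{\ln|\ck_0|,\gamma_x+\ln|\ck_1|\}=\ln|\ck_0|+|\ck_1|/|\ck_0|\ge\ln|\ck| .
\]
Next, $M=M_0+(\gamma_x-\tau)_+$ with $\tau=M_0-M_1\ge0$. Its variance in $\gamma_x$ is at most $2e^{-\tau}$, which is twice the conditional probability that every maximizing face contains $x$. Hence $\Var M\le2d$ by Efron--Stein. Put $a=\max\{0,\ln|\ck|-2\sqrt d\}$. Since $M>0$ almost surely, Chebyshev's inequality gives $\Pr(M>a)\ge1/2$.

Finally, reveal the weights one at a time, and stop when some fully revealed face first has weight above $a$. Given the past, we stop at $x$ exactly when $\gamma_x$ exceeds a known nonnegative threshold, and the amount by which it does so equals the overshoot above $a$. By memorylessness the overshoot is exponential. Thus $\Pr(M>a+t)\ge e^{-t}\Pr(M>a)$.
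\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $p_m(\epsilon)$ be the supremum, over realizable distributions, of the probability that some $h\in\ch$ of error above $\epsilon$ is consistent with $m$ examples. It is nonincreasing in $m$, and $m^r_\erm(\epsilon,\delta)$ is the least $m$ with $p_m(\epsilon)\le\delta$. We first recall two standard bounds:
\begin{equation}\label{eq:easy}
m^r_\erm\ge\frac d{32\epsilon},\qquad m^r_\ca\ge\frac{\ln(1/\delta)}{4\epsilon}\quad\text{for every learner }\ca .
\end{equation}
For the first, put mass $1-4\epsilon$ on one point of a G-shattered set of size $d$, and spread the rest evenly on the others. If $m\le(d-1)/(16\epsilon)$, then by Markov's inequality at least half of the others are unseen with probability at least $1/2$. In that case some consistent hypothesis has error at least $2\epsilon$. For the second, take two hypotheses that agree at $x_0$ and differ at $x_1$, and give these points masses $1-2\epsilon$ and $2\epsilon$. For one of the two targets the learner fails whenever $x_1$ is unseen, which has probability at least $e^{-4\epsilon m}$.

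\emph{The upper bound.} As in \citet{KPW}, we use a long second sample. Let $L\ge2$ be an integer, and draw $Lm$ more examples. A fixed hypothesis of error above $\epsilon$ errs on at least $\epsilon Lm-1$ of them with probability at least $1/2$, because a binomial median is at least the integer part of the mean \citep{KB}.

Condition on the pooled sample up to its order, and let $\cf$ be the family of error sets of $\ch$ on it. The first sample is a uniformly random $m$-subset of the pool, and it avoids $F$ with probability at most $e^{-|F|/(L+1)}$. Put $\lambda=e^{-1/(L(L+1))}$. For $|F|\ge\epsilon Lm-1$ this probability is at most $\lambda^{|F|}\exp(1-\frac{L-1}{L+1}\epsilon m)$. Lemma~\ref{lem:trace} yields an error complex, and $\mu\le L(L+1)$. Summing over $F$,
\[
p_m(\epsilon)\le 2e\,\big(L(L+1)\big)^d\,\Delta\big((L+1)m\big)\exp\Big(-\frac{L-1}{L+1}\,\epsilon m\Big).
\]
In particular $m^r_\erm$ is finite. Take $m=m^r_\erm-1$ and $u=\epsilon m$. Since $p_m(\epsilon)>\delta$, Lemma~\ref{lem:slow} gives
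\[
\frac{L-1}{L+1}\,u\le B+Cd\ln\big(L(2+u/d)\big).
\]
As $B\ge d\ln2$, the choice $L=2$ gives $u\le CB$. Given this, the choice $L=\lceil B/d\rceil+1$ gives $u\le B+Cd\ln(2+B/d)$. These are the upper bounds in (\ref{eq:order}) and (\ref{eq:sharp}).

\emph{The lower bound.} Let $m=m^r_\erm$ and $\eta=\max\{12\sqrt\epsilon,d/B\}$. If $\eta>1$, the lower bound in (\ref{eq:sharp}) is trivial, so assume $\eta\le1$. Put $n=\lfloor\eta m/4\rfloor$. By (\ref{eq:easy}),
\[
n\ge d,\qquad n\ge\eta\lceil d/\epsilon\rceil/512,\qquad e^{-\eta^2m/4}\le\delta/4 .
\]
Take an error complex with $\Delta(n)$ faces, around $f$ and on a set $S$ of size at most $n$. Fix $x_0\in S$, and let $\ck$ be the faces that avoid $x_0$. Then $|\ck|\ge\Delta(n)/2\ge2$, and Lemma~\ref{lem:slow} gives $\ln|\ck|\ge\Lambda_\epsilon-Cd\ln(2/\eta)$.

Independently for each $x\in S\setminus\{x_0\}$, draw an exponential variable $w_x$ of mean $1/\eta$, and then a Poisson variable $N_x$ of mean $w_x$. Put
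\[
\xi_x=w_x\one[N_x=0],\qquad W=\max_{A\in\ck}\xi(A),\qquad m'=(1+\eta)m .
\]
Since $\E e^{\eta w_x/2}=2$, we have $\Pr(\sum_xw_x>m)\le2^ne^{-\eta m/2}\le\delta/4$.

Fix $w$ with $\sum_xw_x\le m$. Give $x$ the mass $w_x/m'$, give $x_0$ the remaining mass, and label by $f$. The $N_x$ are distributed as the counts in a sample whose size is Poisson with mean $m'$. The unseen part of any face is again a face, so some consistent hypothesis has error $W/m'$. The sample has fewer than $m$ examples with probability at most $e^{-(m'-m)^2/(2m')}\le\delta/4$. Therefore
\begin{equation}\label{eq:W}
\Pr(W>\epsilon m')\le\delta/4+\delta/4+p_m(\epsilon)<2\delta .
\end{equation}
On the other hand, for $s\ge0$,
\[
\Pr(\xi_x>s)=\int_s^\infty\eta e^{-\eta w}e^{-w}\,dw=\frac\eta{1+\eta}\,e^{-(1+\eta)s}.
\]
So $(1+\eta)\xi_x$ has the law of $(\gamma_x-\ln\frac{1+\eta}\eta)_+$, and under this coupling $(1+\eta)W\ge M-d\ln(2/\eta)$. Apply Lemma~\ref{lem:exp} with $t=\ln(1/(4\delta))$ and compare with (\ref{eq:W}). We obtain
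\[
(1+\eta)^2\epsilon m\ge\ln|\ck|-2\sqrt d+\ln\frac1{4\delta}-d\ln\frac2\eta\ge B-Cd\ln\frac2\eta .
\]
Hence $\epsilon m\ge B-2\eta B-Cd\ln(2/\eta)$, which completes (\ref{eq:sharp}).

By Lemma~\ref{lem:slow}, $\sqrt\epsilon\Lambda_\epsilon\le Cd$. So the right side of (\ref{eq:sharp}) is at most $B/2+C(d+\ln(1/\delta))$. Together with (\ref{eq:easy}) this gives $m^r_\erm\ge cB/\epsilon$.

\emph{A single learner.} For each $m$, let $\epsilon_m$ be the largest of $1/4,1/8,\ldots$ with $p_m(\epsilon_m)>1/4$. It exists by (\ref{eq:easy}). Fix a distribution $\cd_m$ that witnesses this inequality. On samples of size $m$, let $\ca_\bad$ return an empirical minimizer of $\cd_m$-error above $\epsilon_m$ if there is one, and any empirical minimizer otherwise.

Given $\epsilon$, let $\epsilon'\in[\epsilon,2\epsilon)$ be a power of two. For $m=m^r_\erm(\epsilon',1/4)-1$ we have $\epsilon_m\ge\epsilon$. Thus $m^r_{\ca_\bad}(\epsilon,\delta)\ge m^r_\erm(\epsilon',1/4)\ge c\Lambda_{\epsilon'}/\epsilon$. Lemma~\ref{lem:slow} gives $\Lambda_{\epsilon'}\ge c\Lambda_\epsilon$, and (\ref{eq:easy}) supplies the term $\ln(1/\delta)/\epsilon$.
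\end{proof}

\begin{remark}
The logarithm on the right side of (\ref{eq:sharp}) cannot be removed. Let $\ch$ consist of the indicators of intervals in $\mathbb N$, including the empty one, so that $d=2$. If $f$ vanishes on $S$, an error complex has at most $2|S|$ faces. Otherwise it has at most four vertices. So $B=\ln(1/\epsilon)+O(1)$ for $\delta=1/4$. The largest gap between $m$ uniform points of $[0,1]$ exceeds $(\ln m)/m$ with probability tending to $1-1/e$ \citep{Levy}. Taking the empty target and a uniform distribution on a long segment, we get $\epsilon\, m^r_\erm\ge\ln m^r_\erm$ for small $\epsilon$. Hence $\epsilon\, m^r_\erm\ge B+\ln B-O(1)$.
\end{remark}

\section{Agnostic Sample Complexity with ERM Learners}\label{sec:agn}

A \emph{population} is a sequence $U=((x_i,y_i))_{i=1}^n$ of labeled examples, possibly with repetitions. For a given $U$, write
\[
\cg=\big\{\{i:h(x_i)=y_i\}:h\in\ch\big\},\qquad \ell=\max_{G\in\cg}|G|,\qquad \gap(G)=\ell-|G| .
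\]
A set of indices shattered by $\cg$ consists of distinct points that are G-shattered, so $\cg$ has VC dimension at most $d$. Let $\sigma$ be a vector of independent uniform signs. We use an offset Rademacher complexity in the spirit of \citet{LRS} and \citet{ZH}, with the gap as the offset.

\begin{definition}
Let $R(n)=\sup_U\E\max_{G\in\cg}\big(6\sigma(G)-\gap(G)\big)$, where $U$ ranges over populations of size $n$. Let $n^*(\epsilon)$ be the least $n_0$ such that $R(n)\le\epsilon n/4$ for all $n\ge n_0$.
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
For $\epsilon,\delta<1/100$, the following four quantities are within absolute constant factors of each other:
\[
m^a_\erm,\qquad m^a_\prop+m^r_\erm,\qquad m^a_\prop+\frac{\Lambda_\epsilon}\epsilon,\qquad n^*(\epsilon)+\frac{\ln(1/\delta)}{\epsilon^2}.
\]
All sample complexities here are evaluated at $(\epsilon,\delta)$.
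\end{theorem}

\begin{corollary}\label{cor:ratio}
Let $\epsilon,\delta<1/100$. For every ERM learner $\ca$ and every proper learner $\ca'$,
\[
m^a_\ca/m^a_{\ca'}\le C\,(1+\epsilon\Lambda_\epsilon/d_N).
\]
This is at most an absolute constant once $\epsilon$ is small enough in terms of $d/d_N$. For finite $k$ it is $O(1+\epsilon\ln k)$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with $m^a_{\ca'}\ge cd_N/\epsilon^2$. Lemma~\ref{lem:slow} gives $\Lambda_\epsilon\le d\ln(2e/\epsilon)$, and (\ref{eq:count}) gives $\Lambda_\epsilon\le Cd_N\ln(k/\epsilon)$.
\end{proof}

To prove the theorem, we first bound the excess error by $R$ through symmetrization.

\begin{lemma}\label{lem:sym}
For every $\cd$ and every ERM learner, with probability at least $1-\delta$ the excess error after $m$ examples is at most $R(2m)/m+\sqrt{8\ln(1/\delta)/m}$.
\end{lemma}

\begin{proof}
For a signed measure $\nu$, let $\nu(h)$ be the measure of the graph of $h$, and let $\Psi(\nu)=\sup_{h\in\ch}\nu(h)$. This function is convex. Let $\hd$ be the empirical measure, let $\hat h$ be the output, and put $Q=\E\Psi(2\hd-\cd)-\Psi(\cd)$. For any fixed $h^*\in\ch$ we have $\hd(\hat h)\ge\hd(h^*)$, so
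\[
\cd(h^*)-\cd(\hat h)\le\Psi(2\hd-\cd)-(2\hd-\cd)(h^*).
\]
The right side has mean $Q+\Psi(\cd)-\cd(h^*)$, and one example changes it by at most $4/m$. Apply McDiarmid's inequality and let $\cd(h^*)$ tend to $\Psi(\cd)$. It remains to show that $Q\le R(2m)/m$.

Let $\hd'$ be an independent copy of $\hd$, and let $U$ be the concatenation of the two samples. Jensen's inequality and random swaps of the examples $i$ and $m+i$ give
\[
2m\,\E\Psi(2\hd-\cd)\le\E\max_{G\in\cg}\Big(|G|+3\sum_{i\le m}\sigma_i\big(\one[i\in G]-\one[m+i\in G]\big)\Big).
\]
The expression being maximized is $\ell$ plus the average of two terms. Each term is six times a signed sum over one half of $U$, minus $\gap(G)$. Maximize them separately, and add independent signs on the other half, which can only increase the expectation. This bounds the right side by $\E\ell+R(2m)$. By convexity,
\[
\frac{\E\ell}{2m}=\E\Psi\Big(\frac{\hd+\hd'}2\Big)\le\E\Psi(\hd)\le\frac{\Psi(\cd)+\E\Psi(2\hd-\cd)}2=\Psi(\cd)+\frac Q2 .
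\]
Thus $Q\le Q/2+R(2m)/(2m)$.
\end{proof}

\subsection{Learning a Randomly Weighted Population}

Fix the constant $\kappa=4\cdot10^8$. Let $v_i=\kappa(\gamma_i-\ln\kappa)_+$, where the $\gamma_i$ are independent exponential variables of mean one. Thus $v_i$ is zero with probability $1-1/\kappa$, and is otherwise exponential with mean $\kappa$. We have $\E v_i=1$ and $\E v_i^2=2\kappa$. For $w\in\mathbb R^n$ put $\Phi(w)=\max_{G\in\cg}w(G)$, so that $\Phi(1,\ldots,1)=\ell$.

\begin{lemma}\label{lem:proper}
Let $\delta\le1/4$ and $n\ge C\,(m^a_\prop(\epsilon,\delta)+\epsilon^{-2})$, with $C$ large enough. Then every population of size $n$ satisfies $\E\Phi(v)\le\ell+6\epsilon n$.
\end{lemma}

\begin{proof}
Let $q=1/100$ and $\theta=q/\kappa$. Given $v$, draw independent Poisson variables $N_i$ with means $\theta v_i$, and put $\bar v_i=\E[v_i\mid N_i]$. We prove
\begin{equation}\label{eq:two}
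\E\Phi(v)-3\epsilon n\ \le\ \E\Phi(\bar v)\ \le\ \tfrac12\big(\ell+\E\Phi(v)\big),
\end{equation}
which implies the lemma.

\emph{The right inequality.} Let $u_i=2\bar v_i-1$. We claim that $\E(u_i-\tau)_+\le\E(v_i-\tau)_+$ for every real $\tau$. For $j\ge1$, integration gives
\[
\Pr(N_i=j)=\frac{q^j}{\kappa(1+q)^{j+1}},\qquad \E[v_i\mid N_i=j]=\frac{\kappa(j+1)}{1+q}>1 .
\]
Hence the least value $u_{\min}$ of $u_i$ occurs at $N_i=0$. It is nonnegative, since $\E[v_i\mid N_i=0]\ge\E[v_ie^{-\theta v_i}]=(1+q)^{-2}\ge1/2$. For $\tau\le u_{\min}$ we have $\E(u_i-\tau)_+=1-\tau\le\E(v_i-\tau)_+$. For $\tau>u_{\min}$, the inequality $x_+\le\kappa e^{x/\kappa-1}$ gives
\[
\E(u_i-\tau)_+\le e^{-\tau/\kappa}\sum_{j\ge1}q^je^{2j+1}\le e^{-\tau/\kappa}=\E(v_i-\tau)_+ .
\]
This proves the claim. As a function of one coordinate $x$, and up to an additive constant, $\Phi$ equals $0$, $x$ or $(x-\tau)_+$. Replacing the coordinates one at a time gives $\E\Phi(u)\le\E\Phi(v)$. By convexity, $\Phi(\bar v)\le(\ell+\Phi(u))/2$.

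\emph{The left inequality.} List $N_i$ copies of the $i$th example, for all $i$, in a uniformly random order. Given $v$ and the length of the list, this is an i.i.d.\ sample from the distribution on $U$ with masses proportional to $v$. Run a proper learner that attains $m^a_\prop(\epsilon,\delta)$, and let $\hat G\in\cg$ be the set on which its output is correct.

The length has mean $\theta n$ and variance at most $2\theta n$. The sum $\sum_iv_i$ has mean $n$ and variance at most $2\kappa n$. For large $C$, with probability at least $0.8$ the length exceeds $m^a_\prop$ and $\sum_iv_i\le2n$. So with probability at least $0.8-\delta\ge0.55$,
\[
\Phi(v)\le v(\hat G)+2\epsilon n .
\]
Given $N$ and the order, $\hat G$ is fixed and the $v_i$ are independent with means $\bar v_i$. Hence $v(\hat G)-\bar v(\hat G)$ has mean zero and variance at most $2\kappa n$. By Efron--Stein, $\Phi(v)$ and $\Phi(\bar v)$ also have variance at most $2\kappa n$. Each of these three variables is within $s=\sqrt{20\kappa n}$ of its mean with probability at least $0.9$.

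All four events therefore occur together for some outcome. Since $\bar v(\hat G)\le\Phi(\bar v)$, we get $\E\Phi(v)\le\E\Phi(\bar v)+2\epsilon n+3s$. For large $C$ we have $3s\le\epsilon n$.
\end{proof}

\subsection{From Positive Weights to Random Signs}

A distribution has no negative masses, so Lemma~\ref{lem:proper} concerns only nonnegative weights. In $R(n)$ the weights are $1+6\sigma_i$, which can be negative. The next lemma shows that passing from one to the other costs only $O(\Lambda(n))$. For a nonempty $\ct\subseteq\cg$, write
\[
\Rad(\ct)=\E\max_{G\in\ct}\sigma(G),\qquad V(\ct)=\E\max_{G\in\ct}\big(v(G)-|G|\big).
\]

\begin{lemma}[The Comparison Lemma]\label{lem:compare}
For every population of size $n\ge d$ and every nonempty $\ct\subseteq\cg$,
\[
\Rad(\ct)\le V(\ct)/1250+C\Lambda(n).
\]
\end{lemma}

The first step of the proof is Lindeberg's replacement method for a soft maximum \citep[cf.][]{Chat}. The second bounds a sum of maximal likelihoods by an expected supremum, an idea from universal coding \citep{OH}.

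\begin{proof}
Put $\alpha=1/(4\sqrt\kappa)$, $\beta=\alpha/4$ and $\lambda=1/\cosh\beta$. Let $Z=\max_{G_0\in\ct}\sum_{G\in\ct}\lambda^{|G\triangle G_0|}$. We show that
\begin{align}
\alpha\Rad(\ct)&\le V(\ct)/\kappa+\ln|\ct|,\label{eq:c1}\\
\ln|\ct|&\le2\beta\Rad(\ct)+\ln Z,\label{eq:c2}\\
\ln Z&\le V(\ct)/\kappa+C\Lambda(n).\label{eq:c3}
\end{align}
Their sum proves the lemma, since $4/(\alpha\kappa)=1/1250$.

\emph{Proof of (\ref{eq:c1}).} Let $\zeta_i=\one[v_i>0]-1/\kappa$ and $F(w)=\ln\sum_{G\in\ct}e^{w(G)}$. In one coordinate, $F$ is a constant plus $\psi(x)=\ln(1-p+pe^x)$ for some $p\in[0,1]$. For $|x|\le1$,
\[
e^{-1}p(1-p)\le\psi''(x)\le e\,p(1-p).
\]
Both $\alpha\sigma_i$ and $\zeta_i$ are centered and lie in $[-1,1]$, and $\E\zeta_i^2\ge1/(2\kappa)\ge e^2\alpha^2$. Taylor's theorem gives $\E\psi(\alpha\sigma_i)\le\E\psi(\zeta_i)$. Replacing the coordinates one at a time,
\[
\alpha\Rad(\ct)\le\E F(\alpha\sigma)\le\E F(\zeta)\le\E\max_{G\in\ct}\zeta(G)+\ln|\ct| .
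\]
Since $\kappa\zeta_i=\E[v_i-1\mid\zeta]$, the last expectation is at most $V(\ct)/\kappa$.

\emph{Proof of (\ref{eq:c2}).} Let $t_G\in\{\pm1\}^n$ be $+1$ exactly on $G$. Define probability distributions on $\{\pm1\}^n$ by $P_G(y)=e^{\beta\langle y,t_G\rangle}/(2\cosh\beta)^n$. The variable $Y=\max_{G\in\ct}\langle\sigma,t_G\rangle$ has mean $2\Rad(\ct)$. Its Doob martingale differences are $c_i\sigma_i$, where $|c_i|\le1$ and $c_i$ depends only on earlier signs. Hence
\[
\sum_y\max_{G\in\ct}P_G(y)=\frac{\E e^{\beta Y}}{(\cosh\beta)^n}\le e^{2\beta\Rad(\ct)} .
\]
Also $\sum_y\sqrt{P_G(y)P_{G'}(y)}=\lambda^{|G\triangle G'|}$. By Cauchy--Schwarz,
\[
|\ct|^2=\Big(\sum_y\sum_GP_G(y)\Big)^2\le\Big(\sum_y\max_GP_G(y)\Big)\sum_y\Big(\sum_G\sqrt{P_G(y)}\Big)^2\le e^{2\beta\Rad(\ct)}\,|\ct|\,Z .
\]

\emph{Proof of (\ref{eq:c3}).} Let $G_0$ attain $Z$, and let $h_0\in\ch$ be correct exactly on $G_0$. Apply Lemma~\ref{lem:trace} to $\{G\triangle G_0:G\in\ct\}$ to obtain $J$ and $\ck$. Every face is shattered by $\cg$, so it has size at most $d$. Hence $\ln Z\le\ln|\ck|+Cd$.

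Let $\ck^-$ be the faces contained in $G_0$, and let $\ck^+$ be the faces disjoint from $G_0$. Each face is a union of one face of each kind, so $|\ck|\le|\ck^-||\ck^+|$.

On $J\cap G_0$ the labels agree with $h_0$. So $\ck^-$ is an error complex around $h_0$ on these points, and $\ln|\ck^-|\le\Lambda(n)$.

Each $A\in\ck^+$ equals $G\cap(J\setminus G_0)$ for some $G\in\ct$. Choose $A\in\ck^+$ to maximize $v(A)$, and choose a corresponding $G$, using only the weights on $J\setminus G_0$. The other coordinates contribute zero to the mean of $v(G)-|G|$. Lemma~\ref{lem:exp} now gives
\[
V(\ct)\ge\E\max_{A\in\ck^+}v(A)-d\ge\kappa\big(\ln|\ck^+|-d\ln\kappa\big)-d .
\]
Since $d\ln2\le\Lambda(n)$, these estimates prove (\ref{eq:c3}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n\ge C_0(m^a_\prop+\epsilon^{-2}+\Lambda_\epsilon/\epsilon)$ for a large absolute constant $C_0$. We show that $R(n)\le\epsilon n/4$.

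Write $n=t\Lambda_\epsilon/\epsilon$, where $t\ge C_0$. Lemma~\ref{lem:slow} gives
\[
\Lambda(n)\le\Lambda_\epsilon+d\ln(et\Lambda_\epsilon/d)\le(2+2\ln t)\Lambda_\epsilon .
\]
So for large $C_0$, the term $C\Lambda(n)$ in Lemma~\ref{lem:compare} is at most $\epsilon n/192$.

Fix a population of size $n$. For $j\ge0$ put
\[
\rho_j=2^j\epsilon n/4,\qquad \ct_j=\{G\in\cg:\gap(G)\le\rho_j\},\qquad X_j=\max_{G\in\ct_j}\sigma(G).
\]
By Lemma~\ref{lem:proper}, $V(\ct_j)\le\E\Phi(v)-\ell+\rho_j\le25\rho_j$. By Lemma~\ref{lem:compare}, $\E X_j\le\rho_j/50+\rho_0/48\le\rho_j/24$. By Efron--Stein, $\Var X_j\le n$. Since $(x-a)_+\le x^2/(4a)$ for $a>0$,
\[
\E(6X_j-\rho_j/2)_+\le\E\big(6(X_j-\E X_j)-\rho_j/4\big)_+\le36n/\rho_j .
\]
Assigning each $G$ to the first $\ct_j$ that contains it, we get
\[
\E\max_{G\in\cg}\big(6\sigma(G)-\gap(G)\big)\le\frac{\rho_0}2+\sum_{j\ge0}\frac{36n}{\rho_j}=\frac{\epsilon n}8+\frac{288}\epsilon\le\frac{\epsilon n}4 .
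\]
Thus $n^*(\epsilon)\le C(m^a_\prop+\epsilon^{-2}+\Lambda_\epsilon/\epsilon)$. Writing $\lesssim$ for inequality up to an absolute constant, we conclude that
\[
m^a_\erm\lesssim n^*(\epsilon)+\frac{\ln(1/\delta)}{\epsilon^2}\lesssim m^a_\prop+\frac{\Lambda_\epsilon}\epsilon\lesssim m^a_\prop+m^r_\erm\le2m^a_\erm .
\]
The first step is Lemma~\ref{lem:sym}. The second uses the bound on $n^*$ and $m^a_\prop\ge c\ln(1/\delta)/\epsilon^2$. The third is Theorem~\ref{thm:real}, and the last holds by definition.
\end{proof}

\section{Gaps Between ERM Learners for Symmetric Classes}\label{sec:sym}

We now show that the bound $O(1+\epsilon\ln k)$ of Corollary~\ref{cor:ratio} is attained, even by symmetric classes.

\begin{theorem}\label{thm:symm}
Let $b\ge2$, $k=2^b$ and $r=bk$. There is a symmetric class with $k$ labels and $r\le d_N<5r$, and there are two ERM learners for it, such that for all $\epsilon,\delta\le1/4$,
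\[
m^r_{\ca_\good}\le C\,\frac{r+\ln\frac1\delta}\epsilon,\qquad
m^a_{\ca_\good}\le C\,\frac{r+\ln\frac1\delta}{\epsilon^2},\qquad
m^r_{\ca_\bad}\ge c\,\frac{r\ln\frac k\epsilon+\ln\frac1\delta}\epsilon .
\]
\end{theorem}

\begin{corollary}
Let $\epsilon,\delta<1/100$. For a symmetric class, the ratio between the sample complexities of two ERM learners is $O(\ln(d_N/\epsilon))$ in the realizable case and $O(1+\epsilon\ln d_N)$ in the agnostic case. The classes of Theorem~\ref{thm:symm} attain both bounds whenever $\delta\ge e^{-r}$.
\end{corollary}

\begin{proof}
The realizable upper bound is contained in Theorem~\ref{thm:known}. For the agnostic one, insert the bounds of that theorem on $m^r_\erm$ and $m^a_\prop$ into Theorem~\ref{thm:main}. For tightness, note that $\ln d_N=\Theta(\ln k)$ and $m^a_{\ca_\bad}\ge\max\{m^r_{\ca_\bad},cr/\epsilon^2\}$.
\end{proof}

The construction combines two devices of \citet{DSBS}: using sets as labels, and closing a class under permutations. We take enough copies of their example that the $k!$ permutations cost only a constant factor.

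\begin{proof}[Proof of Theorem~\ref{thm:symm}]
Let $\cx=\mathbb N\times[b]$, viewed as rows of length $b$, and let $\cy$ consist of the subsets of $[b]$. A \emph{mark} is a pair $(i,A)$ with $i\in\mathbb N$ and $\emptyset\ne A\subseteq[b]$. A \emph{configuration} is a set $a$ of at most $r$ marks in distinct rows. Put $h_a(i,j)=A$ if $(i,A)\in a$ and $j\in A$, and put $h_a(i,j)=\emptyset$ otherwise. Let $\ch$ consist of all $\phi\circ h_a$, where $\phi$ is a permutation of $\cy$. There are $k!\le2^r$ permutations.

\emph{The dimension.} A nonempty value of $h_a$ determines its whole row. So a set N-shattered by $\{h_a\}$ has at most one point in each row. Some $h_a$ is nonempty on all its points, so it has at most $r$ points. Conversely, $[r]\times\{1\}$ is N-shattered. Now suppose that $\ch$ N-shatters $s\ge r$ points. For each $\phi$, the selections realized by the functions $\phi\circ h_a$ have VC dimension at most $r$. Sauer's lemma gives $2^s\le2^r(es/r)^r$, so $s<5r$. By (\ref{eq:count}), $d$ is finite.

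\emph{The bad learner.} The subsets of $[r\lfloor1/\epsilon\rfloor]\times[b]$ that meet at most $r$ rows form an error complex around $h_\emptyset$. It has a face of size $rb$, so $d\ge rb$ and its ground set has at most $d/\epsilon$ points. Split the rows into $r$ equal groups, and choose at most one mark in each. This gives $(1+(k-1)\lfloor1/\epsilon\rfloor)^r\ge(k/\epsilon)^{r/2}$ faces. Apply (\ref{eq:order}).

\emph{The good learner.} Among the pairs $(\phi,a)$ of least empirical error, $\ca_\good$ chooses one with the fewest marks. For a fixed $\phi$ and a mark $\omega=(i,A)$, define
\[
P_\omega=\{((i,j),\phi(A)):j\in A\},\qquad Q_\omega=\{((i,j),\phi(\emptyset)):j\in A\},\qquad g_\omega=\one_{P_\omega}-\one_{Q_\omega}.
\]
The function $\phi\circ h_a$ is correct on an example exactly when $g_0+g_a$ equals one there, where $g_0=\one[y=\phi(\emptyset)]$ and $g_a=\sum_{\omega\in a}g_\omega$. Otherwise $g_0+g_a$ is zero. Say that an example \emph{reveals} $\omega$ if it lies in $P_\omega$. The sets $P_\omega$ are disjoint, so an example reveals at most one mark. We write $\cd(g)$ and $\hd(g)$ for true and empirical means. By minimality, each chosen mark has $\hd(g_\omega)>0$, and in particular it is revealed.

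In the realizable case the output is consistent, so its configuration is exactly the set of revealed marks. We use the block argument of \citet{BHMZ}. Split the sample into $2r$ blocks of size at least $\lfloor m/(2r)\rfloor$. The configuration is the set of marks revealed by some $r$ of the blocks. For fixed $\phi$ and fixed $r$ blocks, the hypothesis obtained in this way is independent of the other blocks. A union bound shows that the output has error above $\epsilon$ with probability at most $2^r\binom{2r}re^{-\epsilon(m/2-r)}$. This proves the realizable bound.

In the agnostic case let $t=r+\ln(3/\delta)$ and $m\ge t$. Fix $\phi$, and call $\omega$ \emph{light} if $\cd(Q_\omega)\le3\cd(P_\omega)$. Then $\sum_{\omega\text{ light}}\cd(g_\omega^2)\le4$. Let $a'$ range over configurations of light marks. By Cauchy--Schwarz,
\[
\E\sup_{a'}(\hd-\cd)(g_0+g_{a'})\le\Big(r\sum_{\omega\text{ light}}\E\big[((\hd-\cd)(g_\omega))^2\big]\Big)^{1/2}\le2\sqrt{r/m}.
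\]
By McDiarmid's inequality, this supremum is at most $3\sqrt{t/m}$, except with probability $e^{-t}$.

Next let $a''$ be a fixed configuration with no light marks. Then $g_{a''}$ equals $1$ with some probability $p$, equals $-1$ with probability $p'\ge3p$, and is otherwise zero. The function $\chi=2g_{a''}-\cd(g_{a''})$ is at most $3$, and
\[
\cd(e^{\chi/10})\le\exp\big(p(e^{0.2}-1)+p'(e^{-0.2}-1)+(p'-p)/10\big)\le e^{0.13p-0.08p'}\le1 .
\]
A configuration of revealed marks is specified by at most $r$ sample positions, and there are at most $(em/r)^r$ sets of positions. Condition on the examples in these positions, and apply the exponential Markov inequality to the rest. Except with probability $e^{-t}$, every revealed $a''$ with $\hd(g_{a''})\ge0$ satisfies
\[
(\hd-\cd)(g_{a''})\le\hd(\chi)\le\frac{3r+10t+10r\ln(em/r)}m\le C\sqrt{t/m}.
\]
Take a union bound over $\phi$, and split the chosen configuration into its light marks and the others. With probability at least $1-2\delta/3$, the error of the output exceeds its empirical error by at most $C\sqrt{t/m}$. Hoeffding's inequality for one nearly optimal hypothesis then bounds the excess error by $C\sqrt{t/m}$ with probability at least $1-\delta$.
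\end{proof}

\begin{example}[A symmetric class with no good proper learner]
Let $b$ be even. Keep only the first $r$ rows, and only the configurations that have a mark of size $b/2$ in every row. After closing under permutations we still have $r\le d_N<5r$.

Let $U$ contain $t=\lfloor\epsilon^{-2}\rfloor$ copies of each point, all labeled $\emptyset$, so $n=trb$. No hypothesis uses a label on more than half of a row, so every $h_a$ has gap zero. Pair up the points in each row. The $h_a$ can be correct on either point of each pair, independently across pairs. The larger of two independent sums of $t$ signs has mean at least $\sqrt t/2$. Hence $R(n)\ge\frac32rb\sqrt t>\epsilon n/4$.

Theorem~\ref{thm:main} gives $m^a_\erm\ge crb/\epsilon^2$. Since $\Lambda_\epsilon\le rb$, it also shows that for $\epsilon$ below an absolute constant, \emph{every} proper learner needs $\Omega(d_N\ln(d_N)/\epsilon^2)$ examples. Together with Theorem~\ref{thm:symm}, this shows that both bounds for symmetric classes in Theorem~\ref{thm:known} are attained.
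\end{example}

\section{Discussion}

Theorem~\ref{thm:main} separates two reasons why the ERM principle may need many examples. One is the requirement to predict with a member of the class, which affects all proper learners. The other is poor tie-breaking, whose cost is of order $\Lambda_\epsilon/\epsilon$ with or without noise.

The classical parameters do not capture the sum of the two. Both classes of Section~\ref{sec:sym} have $k$ labels, $d_N=\Theta(r)$ and $d_G=\Theta(r\ln k)$. At fixed confidence, the first has $m^a_\erm=\Theta(d_N/\epsilon^2+d_G/\epsilon)$, while the second has $m^a_\erm=\Theta(d_G/\epsilon^2)$.

We have not characterized the best ERM learner in the realizable case. Also, the constants in Theorem~\ref{thm:main} are large, in contrast to the sharp constant in Theorem~\ref{thm:real}. This suggests the following question.

\begin{question}
Fix $\delta$ and a class of finite graph dimension. Does the ratio between the agnostic sample complexities of any two ERM learners tend to one as $\epsilon\to0$?
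\end{question}

\end{document}
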